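# How Accurate Can One Multigrid Layer Be? The Optimal Rate of MgNO and a Threshold at Eight Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural operator MgNO parameterizes each linear layer by a multigrid V-cycle with trainable multi-channel kernels. We determine how well this architecture can invert the five-point Laplacian on a periodic $d\times d$ grid. With $n\ge8$ channels and kernels of radius $r$, the smallest energy-norm error is $\exp(-\Theta(nr^2))$ on all sufficiently fine grids. The exponent is thus proportional to the area of the kernel. A single linear cycle attains this rate, and no nonlinear MgNO of fixed depth improves it. The same cycle is an exact solver when $d\lesssim nr^2$, and this range is also optimal. The number eight is sharp: a linear cycle with at most seven channels converges at best exponentially in $r$, unless its weights are super-exponentially large. In three dimensions this obstruction holds for every fixed number of channels. The construction rests on a sampling theorem for discrete harmonic functions that is uniform in the sampling distance.

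## 1 Introduction

Multigrid methods are built from convolutions, so their stencils can be treated as trainable weights. He, Liu and Xu (2024) take this as the basis of MgNO, in which every linear operator between two layers is a V-cycle $\mathcal W_{Mg}$. Their justification is the classical estimate

$$\|u-\mathcal W_{Mg}(A*u)\|_A\le(1-1/c)\|u\|_A, \tag{1}$$

which says that one cycle approximates the discrete Green's operator uniformly in the mesh. For a one-channel cycle with hand-chosen weights they measure a factor of about $0.1$. They also report that one-channel cycles are not expressive enough, and their experiments use 24 channels or more.

This raises a question about the parameterization itself. *If all weights are free, how small can the factor in (1) be, and what do more channels and larger kernels contribute?* We answer it for the Poisson equation with circular padding. Our results are the following.

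- **The optimal rate.** For $n\ge8$ channels and kernel radius $r$, the best mesh-independent factor is $\exp(-\Theta(nr^2))$. Accuracy $\varepsilon$ therefore needs only eight channels and radius $O(\sqrt{\log(1/\varepsilon)})$. The lower bound covers the full nonlinear network.
- **Exact inversion.** For $n\ge8$, the least value of $nr^2$ for which one cycle solves the $d\times d$ problem exactly is of order $d$.
- **A threshold in channels and dimension.** For linear cycles with weights of size $e^{O(r)}$, super-exponential convergence in $r$ is possible in the plane if and only if $n\ge8$. In three dimensions it is impossible for every fixed $n$.

## 2 Background and related work

**Multigrid and learning.** The convolutional form of multigrid used here is that of He and Xu (2019), and (1) belongs to the theory of Xu and Zikatanov (2002). With $\nu$ smoothing steps the classical factor is $O(1/\nu)$ (Braess and Hackbusch, 1983), and optimized polynomial smoothers give $O(1/\nu^2)$ (Lottes, 2022). Learned prolongations and multi-channel coarse spaces have been studied experimentally (Greenfeld et al., 2019; Jia et al., 2026). We know of no earlier determination of the best factor over all weights.

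**Compression of Green's operators.** In the plane, the fast multipole method converges exponentially in the number of coefficients per box (Greengard and Rokhlin, 1987). This anticipates the case of fixed $r$ in our theorem. Multilevel summation (Brandt and Lubrecht, 1990) uses the same telescoping sum as we do, with polynomial interpolation. Gamblets (Owhadi, 2017) have localization error exponential in the radius.

The closest results concern super-localization (Hauck and Peterseim, 2023). On a patch of $r$ element layers in dimension $q$, some normalized piecewise constant source has localization error $\exp(-cr^{q/(q-1)})$. Hauck, Ma and Peterseim (2026) prove this for rough coefficients, and credit Mohr for the Laplacian and Jin for an earlier proof of the underlying width estimate. That theorem concerns one source on one patch. The hierarchical method of Garay et al. (2024) obtains its stable bases by a numerical procedure. We prove the planar rate for an entire solver, including its stability over arbitrarily many levels. We also show that a weight-sharing cycle with boundedly many channels and moderate weights cannot attain the three-dimensional rate.

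**Sampling and aliasing.** Entire functions of small Gaussian growth are stably determined by their values on a lattice (Lyubarskii, 1992; Seip and Wallstén, 1992). Fornberg (2022) observed the corresponding Gaussian decay of finite difference weights in the complex plane. These facts motivate our construction, but they do not apply directly to the five-point equation. For small sampling distances we use the product of aliased symbols from total reduction (Schröder and Trottenberg, 1973). We combine it with partial fractions in the manner of Leinartas (1978), and with an elementary instance of the Harnack property of spectral curves (Kenyon, Okounkov and Sheffield, 2006).

## 3 Approximation of the Green's operator by MgNO

### 3.1 Setting

Let $d\ge2$ be dyadic, that is, a power of two. On $\mathbb Z^2$ or $(\mathbb Z/d\mathbb Z)^2$ put

$$D_ju(x)=u(x+e_j)-u(x),\qquad A=D_1^TD_1+D_2^TD_2,\qquad \|u\|_A=\|Du\|.$$

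Unmarked norms are unweighted $\ell^2$ norms, and $D^iu$ is the array of all differences of order $i$. In particular $\|D^2u\|=\|Au\|$. We write $G$ for the pseudoinverse of $A$ on the torus and $Q_R=\{x:|x|_\infty\le R\}$. A function is *harmonic on $Q$* if $Au=0$ at every point of $Q$. The positive constants $c,C$ may change from line to line.

A cycle $\mathcal W_{Mg}$ works on any number of grids, of sides $d,d/2,\dots$, and starts from $f^1=K^0*f$. On grid $\ell$ it sets $u^\ell=0$ and performs at most $\nu$ steps

$$u^\ell\leftarrow u^\ell+B^{\ell,i}*(f^\ell-A^\ell*u^\ell).$$

It passes the residual to the next grid by a convolution of stride 2, and adds the returned correction through a transposed convolution of stride 2. At most $\nu$ further steps follow. All kernels, including $A^\ell$, are free. They have at most $n$ channels, size at most $(2r+1)\times(2r+1)$, and circular padding. The kernel sizes of He, Liu and Xu lie between $r=1$ and $r=2$.

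An MgNO with $L$ hidden layers is the map

$$h^0=f,\qquad h^j=\sigma(\mathcal W^j_{Mg}h^{j-1}+\mathbf B^jh^{j-1}+b^j),\qquad \mathcal G(f)=\mathcal W_{Mg}^{L+1}h^L.$$

Here $\sigma$ is GELU, $\mathbf B^j$ mixes channels pointwise, and the output is read from the first channel. The case $L=0$ is one linear cycle. We measure the error by

$$\rho(\mathcal G)=\sup_{\|u\|_A\le1}\|u-\mathcal G(Au)\|_A,$$

which for $L=0$ is the best factor in (1).

### 3.2 The optimal rate

**Theorem 3.1.** *Fix $L\ge0$ and $\nu\ge1$. There are $c,C>0$, independent of $n,r\ge1$ and of $d$, such that:*

*(a) If $n\ge8$, some MgNO has $\rho(\mathcal G)\le Ce^{-cnr^2}$.*

*(b) If $n\ge8$ and $d\le cnr^2$, some MgNO has $\rho(\mathcal G)=0$.*

*(c) If $d\ge Cnr^2$, every MgNO has $\rho(\mathcal G)\ge e^{-Cnr^2}$.*

*In (a) and (b), all weights can be taken of modulus at most $Cnr^2$.*

**Sketch of the proof.** Two numbers per coarse node determine a harmonic function near the center of an $R\times R$ patch, up to an error $e^{-cR^2}$. Duality turns this into a prolongation. The part of $G$ that the prolongation misses is then local up to the same error, and the smoother supplies it. For (c), distant sources reach a box only through $O(nr^2)$ coarse values, and we test against harmonic polynomials of that degree. The details are in Section 4 and Appendices A–C.

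### 3.3 Fewer channels and three dimensions

The same definitions apply to the seven-point Laplacian on $(\mathbb Z/d\mathbb Z)^3$.

**Theorem 3.2.** *Consider either dimension two with $n\le7$, or dimension three with any $n$. There is $C=C(n,\nu)$ such that, for $d\ge Cr$, every linear cycle whose weights have modulus at most $H\ge2$ satisfies*

$$\rho(\mathcal W_{Mg})\ge H^{-C}e^{-Cr}.$$

**Sketch of the proof.** Several exponentially growing harmonic functions can alias to the same complex coarse frequency. A minor of the error symbol of the fine levels is then bounded below at that frequency. With too few channels, the same minor is bounded in terms of $\rho$ on a fixed fraction of the real frequencies. Its degree is $O(r)$, which gives the bound. See Appendix D.

Table 1 lists the consequences in the plane. Since $n^2r^2\ge nr^2$, its last row has the optimal number of weights among all choices of $n$ and $r$.

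| Configuration | Channels | Radius | Weights per grid |
|---|---|---|---|
| $3\times3$ kernels | $\Theta(\log\frac1\varepsilon)$ | $1$ | $\Theta(\log^2\frac1\varepsilon)$ |
| Few channels, weights $e^{O(r)}$ | $\le7$ | $\Omega(\log\frac1\varepsilon)$ | $\Omega(\log^2\frac1\varepsilon)$ |
| Section 4 | $8$ | $\Theta(\log^{1/2}\frac1\varepsilon)$ | $\Theta(\log\frac1\varepsilon)$ |

*Table 1: Size of a linear cycle with dense kernels that has error $\varepsilon$ on all meshes.*

## 4 Parametrization of the optimal cycle

**Motivation.** A coarse node will carry two measurements of the solution, because at most two harmonic exponentials can alias in the plane. The difference between two consecutive levels has period two. It becomes a convolution once the nodes are grouped into $2\times2$ blocks, and this gives $2\cdot4=8$ channels.

### 4.1 Sampling discrete harmonic functions

We use a polynomial mollifier, as in finite range decompositions (Bauerschmidt, 2013). For an integer $m\ge1$ define

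$$\psi_m(8\sin^2\vartheta)=\left(\frac{\sin m\vartheta}{m\sin\vartheta}\right)^6.$$

Then $\psi_m$ has degree $3(m-1)$ and $\psi_m(0)=1$, so $\psi_m(A)$ fixes harmonic functions. Its symbol is at most $C(1+m|\theta|)^{-6}$ on $[-\pi,\pi]^2$. By Plancherel, the kernel of $D^i\psi_m(A)$ has norm at most $Cm^{-i-1}$ for $0\le i\le3$. Hence, for $u$ harmonic on $Q_{3m}$,

$$|D^iu(0)|\le Cm^{-i-1}\|u\|_{\ell^2(Q_{3m})}\le Cm^{-i}\max_{Q_{3m}}|u|. \tag{2}$$

Let $\eta=2^{1/11}/N_0$, where the large integer $N_0$ is fixed in Step 1 of Appendix B. This form of $\eta$ avoids a countable set of degenerate values. Set $\eta_1=0$, and $\eta_m=\eta$ for dyadic $m\ge2$. Define

$$\mathcal T_mu=(u+\eta_m mD_1u,\ mD_2u),\qquad (\Lambda_mu)(z)=(\mathcal T_m\psi_m(A)u)(mz).$$

We call the grid of indices $z$ *level $m$*. Each row of $\Lambda_m$ has norm at most $C/m$ and support in a box of side $Cm$. Thus $\|\Lambda_m\|\le C/m$.

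For a two-channel field $v=(v_1,v_2)$ put

$$\mathcal Nv=(D^2v_1,\ v_2-D_2v_1),$$

with differences taken in $z$. Note that $\mathcal N\Lambda_m$ annihilates affine functions.

**Proposition 4.1.** *For every $\delta>0$ there are $c,C>0$ with the following property. If $R\ge C$, $m\ge2$ is dyadic, and $u$ is harmonic on $Q_{Rm}$, then*

$$m^3\max_{Q_{5m}}|D^3u|\le\delta\max_{Q_R}|\mathcal N\Lambda_mu|+\varepsilon m\|D^2u\|_{\ell^2(Q_{Rm})}$$

*with $\varepsilon=e^{-cR^2}$. If $m\le cR$, one can take $\varepsilon=0$.*

The proof is in Appendix A.

### 4.2 Prolongation and smoothing

Let $K_m=\Lambda_mG\Lambda_m^T$, and let $\mathbf e=\Lambda_m1$ be the constant field $(1,0)$.

**Proposition 4.2.** *For $R\ge C$ and dyadic $m\ge1$ there are operators $P_m$, from level $2m$ to level $m$, and $S_m$, on level $m$. They have norm at most $C$, are equivariant under even translations of level $m$, and have radius at most $CR$ in units of that level. Moreover $P_m\mathbf e=\mathbf e$, and the following hold on every torus.*

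*(i) If $2m\le d$ and $f,g\perp\mathbf e$, then*

$$|\langle g,(K_m-S_m-P_mK_{2m}P_m^T)f\rangle|\le Ce^{-cR^2}\|f\|\|g\|.$$

*The left side is zero if $m\le cR$.*

*(ii) Let $\mathcal P_mv$ be the first channel of $P_1P_2P_4\cdots P_{m/2}v$. For any fields $v^m$ on the levels $m\le d$,*

$$\Big\|\sum_m\mathcal P_mv^m\Big\|_A^2\le C\sum_m\|v^m\|^2.$$

The proof is in Appendix B. For a dyadic $M\le d$ set

$$W=\sum_{m<M}\mathcal P_mS_m\mathcal P_m^T+\mathcal P_MK_M\mathcal P_M^T. \tag{3}$$

Since $G=\mathcal P_1K_1\mathcal P_1^T$, we have

$$G-W=\sum_{m<M}\mathcal P_m(K_m-S_m-P_mK_{2m}P_m^T)\mathcal P_m^T.$$

Each $\mathcal P_m^TAu$ is orthogonal to $\mathbf e$, and the dual form of (ii) is $\sum_m\|\mathcal P_m^TAu\|^2\le C\|u\|_A^2$. Applying (i) and Cauchy–Schwarz to $\langle Au',(G-W)Au\rangle$ gives

$$\rho(W)\le Ce^{-cR^2},\qquad \rho(W)=0\quad\text{if }M=1\text{ or }M\le cR. \tag{4}$$

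### 4.3 Architecture: proof of Theorem 3.1(a) and (b)

We may assume that $nr^2$ is large. Otherwise the zero map proves (a), and (b) is vacuous for small $c$. Let $k\ge2$ be the largest power of two with $2k^2\le n$, so that $k^2>n/8$. Suppose first that $d\ge k$.

Store level $m$ in the blocks $kj+[-k/2,k/2)^2$, $j\in\mathbb Z^2$. It becomes a field with $2k^2$ channels on a grid of side $d/(km)$. Choose $R=\lfloor ckr\rfloor$ so that the radius in Proposition 4.2 is less than $kr/2$.

Sites in blocks $j,j'$ with $|j-j'|_\infty>r$ are more than $kr$ apart. A fine site $x$ in block $j$ and a coarse site $y$ in block $j'$ satisfy $|x-2y|_\infty\ge k(r-\frac12)$ when $|j-2j'|_\infty>r$. Thus $S_m$, $P_m^T$ and $P_m$ become an ordinary, a strided and a transposed convolution of radius $r$.

Take all $A^\ell=0$. Use $K^0$ and the first $\log_2k$ coarsenings, with zero smoothers, to pack $(f,0)$ into blocks. Radius one suffices for this, and the transposed kernels unpack the result. On the following grids take one smoothing step with kernel $S_m$, restriction $P_m^T$ and prolongation $P_m$. If the same kernel must also be used for post-smoothing, halve it.

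Stop at the first dyadic $M\ge1$ with $d/M\le kr$. Its block grid has side between $1$ and $r$, so $K_M$ is an admissible smoothing kernel, and $\|K_M\|\le C(d/M)^2\le Cnr^2$. This cycle computes (3). If $d<k$, pack the whole grid into one block and take $M=1$.

Now (a) follows from (4), since $R^2\ge cnr^2$. If $M>1$, then $M<2d/(kr)$, so (b) follows too. Finally, GELU satisfies $\sigma(t)-\sigma(-t)=t$. Hidden layers can therefore pass $f$ on exactly in two channels, which covers $L>0$. ∎

## Conclusion

From eight channels on, the accuracy that MgNO can reach for the planar Poisson equation is governed by the single quantity $nr^2$. With fewer channels, or in three dimensions, aliasing limits a linear cycle with moderate weights to exponential convergence in $r$.

The theorems concern the existence of weights. Their constants are not explicit, and they do not say that training finds these weights. The eight-channel cycle costs $O(d^2\log(1/\varepsilon))$ operations, the same order as iterating a classical cycle, so the gain is in needing only one pass. Zero padding and the sharp dependence on $L$ and $\nu$ remain open.

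## References

- R. Bauerschmidt. A simple method for finite range decomposition of quadratic forms and Gaussian fields. *Probab. Theory Related Fields*, 2013.
- D. Braess and W. Hackbusch. A new convergence proof for the multigrid method including the V-cycle. *SIAM J. Numer. Anal.*, 1983.
- J. Bramble, J. Pasciak and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.
- A. Brandt and A. Lubrecht. Multilevel matrix multiplication and fast solution of integral equations. *J. Comput. Phys.*, 1990.
- L. Buhovsky, A. Logunov, E. Malinnikova and M. Sodin. A discrete harmonic function bounded on a large portion of $\mathbb Z^2$ is constant. *Duke Math. J.*, 2022.
- G. Deslauriers and S. Dubuc. Symmetric iterative interpolation processes. *Constr. Approx.*, 1989.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- B. Fornberg. Finite difference formulas in the complex plane. *Numer. Algorithms*, 2022.
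- J. Garay, H. Mohr, D. Peterseim and C. Zimmer. Hierarchical super-localized orthogonal decomposition method. arXiv:2407.18671, 2024.
- D. Greenfeld, M. Galun, R. Kimmel, I. Yavneh and R. Basri. Learning to optimize multigrid PDE solvers. arXiv:1902.10248, 2019.
- L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
- M. Hauck, C. Ma and D. Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.
- M. Hauck and D. Peterseim. Super-localization of elliptic multiscale problems. *Math. Comp.*, 2023.
- J. He, X. Liu and J. Xu. MgNO: Efficient parameterization of linear operators via multigrid. *ICLR*, 2024.
- J. He and J. Xu. MgNet: A unified framework of multigrid and convolutional neural network. *Sci. China Math.*, 2019.
- J. Jia, X. Liu, J. Wang and J. Xu. McMg: A learned phase-space multi-channel multigrid preconditioner for Helmholtz equation. arXiv:2606.30495, 2026.
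- R. Kenyon, A. Okounkov and S. Sheffield. Dimers and amoebae. *Ann. of Math.*, 2006.
- J. Kollár. Sharp effective Nullstellensatz. *J. Amer. Math. Soc.*, 1988.
- E. Leinartas. Factorization of rational functions of several variables into partial fractions. *Soviet Math. (Iz. VUZ)*, 1978.
- J. Lottes. Optimal polynomial smoothers for multigrid V-cycles. arXiv:2202.08830, 2022.
- Yu. Lyubarskii. Frames in the Bargmann space of entire functions. *Adv. Soviet Math.*, 1992.
- H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.*, 2017.
- J. Schröder and U. Trottenberg. Reduktionsverfahren für Differenzengleichungen bei Randwertaufgaben I. *Numer. Math.*, 1973.
- K. Seip and R. Wallstén. Density theorems for sampling and interpolation in the Bargmann–Fock space II. *J. Reine Angew. Math.*, 1992.
- J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.*, 2002.

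## A Proof of Proposition 4.1

Throughout, $m\ge2$ is dyadic and constants may depend on $\eta$. We first prove an exact recovery bound with a large constant, then a uniform bound with a remainder, and finally combine them.

### A.1 Exact recovery

**Lemma A.1.** *If $u$ is harmonic on $Q=x_0+Q_{Cm^2}$, then*

$$|u(x_0)|\le e^{Cm^2}\max_{Q\cap m\mathbb Z^2}|\mathcal T_mu|.$$

*Proof.* Identify stencils with Laurent polynomials in the unit shifts $x,y$. Write $\|p\|_1$ for the sum of the moduli of the coefficients. Then $A$ and $\mathcal T_m$ are

$$a=4-x-x^{-1}-y-y^{-1},\qquad t=(t_1,t_2)=(1+\eta m(x-1),\ m(y-1)).$$

Let $\Omega$ be the group of pairs of $m$-th roots of unity. Put $p_\omega(x,y)=p(\omega_1x,\omega_2y)$, and $\Pi_I=\prod_{\omega\in\Omega\setminus I}a_\omega$ for $I\subset\Omega$.

**1. No three of the $a_\omega$ have a common zero in $(\mathbb C^*)^2$.** It suffices to show that $a$ has at most two zeros with given moduli. Write $x=e^{s+i\alpha}$ and $y=e^{s'+i\beta}$. Taking moduli in $(x-1)^2/x=-(y-1)^2/y$, and the real part of $a=0$, gives

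$$\cosh s-\cos\alpha=\cosh s'-\cos\beta,\qquad \cosh s\cos\alpha+\cosh s'\cos\beta=2.$$

These determine $\cos\alpha$ and $\cos\beta$. The imaginary part gives $\sinh s\sin\alpha+\sinh s'\sin\beta=0$. With three solutions, both sines would be nonzero and both relative signs would occur. Then $s=s'=0$, which forces $x=y=1$, a contradiction.

**2. Size of Bézout identities.** Suppose that at most four Laurent polynomials $p_i$ of bounded degree have no common zero. Suppose that their coefficients are algebraic integers in $\mathbb Q(2^{1/11},e^{2\pi i/m})$, with all conjugates bounded by $H\ge2$. Then $1=\sum q_ip_i$ with $q_i$ of bounded degree and $\|q_i\|_1\le H^{Cm}$.

Indeed, the effective Nullstellensatz (Kollár, 1988) bounds the degrees in such an identity in terms of the number of variables and the degrees of the $p_i$ alone. The coefficients of the $q_i$ therefore solve a consistent linear system of bounded size. A nonzero minor of this system is an algebraic integer of degree at most $11m$ whose conjugates are bounded by $H^C$. Its modulus is thus at least $H^{-Cm}$, and Cramer's rule applies.

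**3. Partial fractions.** Let $I\subset\Omega$ have $k\ge3$ elements. Steps 1 and 2 give

$$1=\sum_{\omega\in I}q_\omega a_\omega \tag{5}$$

with bounded degrees and $\sum\|q_\omega\|_1\le e^{Cm}$. If $k>C_1m$, with $C_1$ large, we can improve this bound to $(Cm^2/k)^8$.

To see this, view $\Omega$ as a subset of $\mathbb R^4$. At most $Cm(1+m\sqrt\gamma)$ of its points lie within distance $\gamma$ of any affine hyperplane. This is because, once a suitable one of $\omega_1,\omega_2$ is fixed, the other lies in two arcs of length $O(\sqrt\gamma)$. For $\gamma=c(k/m^2)^2$ the count is less than $k$. We can therefore select five points of $I$, each at distance at least $\gamma$ from the affine span of its predecessors.

The barycentric coordinates $\lambda_\omega$ of the origin with respect to these points are $O(\gamma^{-4})$. Since $\omega_j^{-1}=\bar\omega_j$, the polynomial $a_\omega$ is a real-affine function of $\omega$, with value $4$ at the origin. Thus $\sum\lambda_\omega a_\omega=4$, as required.

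Identity (5) gives $\Pi_I=\sum_{\omega\in I}q_\omega\Pi_{I\setminus\{\omega\}}$. Iterate from $\Pi_\Omega=1$. Since $\prod_{k\le m^2}(m^2/k)\le e^{m^2}$, we obtain

$$1=\sum_{|I|=2}p_I\Pi_I,\qquad \deg p_I\le Cm^2,\qquad \sum_I\|p_I\|_1\le e^{Cm^2}. \tag{6}$$

**4. Two channels separate two aliases.** For $\omega\ne1$ put $\Delta_\omega=t_1t_{2,\omega}-t_2t_{1,\omega}$. We claim that $a$, $a_\omega t_1$, $a_\omega t_2$ and $\Delta_\omega$ have no common zero.

If $a=t_2=0$, then $x=y=1$ and $t_1=1$. So a common zero would satisfy $a=a_\omega=0$. The cubic $xy\,a$ is irreducible: as a quadratic in $y$ it is primitive, with nonsquare discriminant $(x-1)^2(x^2-6x+1)$. It is not proportional to $xy\,a_\omega$. By Bézout's theorem, $(x,y)$ generates a field of degree at most $9$ over $\mathbb Q(e^{2\pi i/m})$. The degree of this field over $\mathbb Q$ is not divisible by $11$, so it does not contain $\eta$.

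With $(x',y')=(\omega_1x,\omega_2y)$ we have

$$\Delta_\omega/m=(y'-y)+\eta m\big[(x-1)(y'-1)-(x'-1)(y-1)\big].$$

Hence $y'=y$ and $(x-x')(y-1)=0$. As $\omega\ne1$, we get $y=1$, and then $x=x'=1$. This contradiction proves the claim. After clearing the denominator $N_0$, Step 2 gives

$$1=q_0a+q_1a_\omega t_1+q_2a_\omega t_2+q_3\Delta_\omega,\qquad \|q_i\|_1\le e^{Cm\log m}. \tag{7}$$

**5. Recovery.** Set $u_\tau(z)=\tau_1^{-z_1}\tau_2^{-z_2}u(z)$, so that $a_\tau u_\tau=0$. The sampled field is

$$g:=m^2\mathbf 1_{m\mathbb Z^2}\mathcal T_mu=\sum_{\tau\in\Omega}t_\tau u_\tau.$$

For $I=\{1,\omega\}$, the stencil $\Pi_I$ annihilates every $u_\tau$ with $\tau\notin I$. Therefore (7) gives

$$\Pi_Iu=\Pi_I\big[q_1a_\omega g_1+q_2a_\omega g_2+q_3(t_{2,\omega}g_1-t_{1,\omega}g_2)\big].$$

If $1\notin I$, then $\Pi_Iu=0$. Insert these identities in (6) and use $\|\Pi_I\|_1\le8^{m^2}$. All stencils have radius $O(m^2)$, so harmonicity on $Q$ suffices. ∎

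### A.2 A uniform estimate with exponential weights

**Lemma A.2.** *There are $a_0,K>0$, independent of $m$, such that for $b\in\mathbb R^2$ with $|b|\le a_0$ and $u$ harmonic on $Q=x_0+Q_{Km}$,*

$$|u(x_0)|\le K\max_{x\in Q\cap m\mathbb Z^2}e^{-b\cdot(x-x_0)}|\mathcal T_mu(x)|+\frac14\max_{x\in Q}e^{-b\cdot(x-x_0)}|u(x)|.$$

*Proof.* The absolute constant $a_0$ is chosen in Step 2. Suppose that the estimate fails along a sequence $K\to\infty$. Translate $x_0$ to $0$ and normalize. We obtain $m,b,u$, depending on $K$, with

$$|u(0)|>\tfrac14,\qquad |u|\le e^{b\cdot x}\text{ on }Q_{Km},\qquad |\mathcal T_mu|\le K^{-1}e^{b\cdot x}\text{ on }\Gamma\cap Q_{Km},$$

where $\Gamma$ is a translate of $m\mathbb Z^2$. Lemma A.1 forces $m\to\infty$. After passing to a subsequence, there are two cases.

**1. The vectors $mb$ converge to some $\beta$.** By (2) and Arzelà–Ascoli, a subsequence of $u(m\,\cdot)$ converges locally uniformly, together with its difference quotients up to order two. The limit $U$ is harmonic on $\mathbb R^2$, with $U(0)\ne0$ and $|U|\le e^{\beta\cdot x}$. Moreover,

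$$U+\eta\partial_1U=\partial_2U=0$$

on a translate of $\mathbb Z^2$. If $\beta=0$, then $U$ is constant, which is impossible.

Otherwise write $\beta\cdot x=\operatorname{Re}(\zeta z)$ with $z=x_1+ix_2$. The entire function $e^{-\zeta z}(\partial_1-i\partial_2)U$ is bounded, hence constant. With the bound on $U$, this gives $U=\operatorname{Re}w$, where $w=\gamma e^{\zeta z}$ and $\gamma\ne0$.

The condition $\partial_2U=0$ makes $\zeta w$ real on the lattice. Thus $e^\zeta$ and $e^{i\zeta}$ are real, and $\zeta\in\pi\mathbb Z[i]$. The other condition then gives $\eta=-\operatorname{Re}(1/\zeta)$. So $\pi\eta$ is rational, contrary to the transcendence of $\pi$.

**2. The numbers $m|b|$ tend to infinity.** By (2) at scale $\lceil1/|b|\rceil$, we have $|Du|\le C|b|e^{b\cdot x}$ on $Q_T$, where $T=Km/2$.

Define $F=D_1u$ at midpoints of horizontal edges and $F=-iD_2u$ at midpoints of vertical edges. At all vertices and face centers $w$ in this box,

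$$F(w+\tfrac{e_1}2)-F(w-\tfrac{e_1}2)+iF(w+\tfrac{e_2}2)-iF(w-\tfrac{e_2}2)=0.$$

So $\widetilde F=|b|^{-1}e^{-b\cdot x}F$ is uniformly bounded there and solves a convolution equation $\mathcal L_b\widetilde F=0$ on the lattice of midpoints. Up to a smooth factor of constant modulus, the symbol of $\mathcal L_b$ is

$$\sin\frac{\xi_1-ib_1}2+i\sin\frac{\xi_2-ib_2}2.$$

The dual lattice is generated by $2\pi(1,\pm1)$. For $b=0$ the real zeros modulo this lattice are $(0,0)$ and $(2\pi,0)$, and the real Jacobian is invertible at both. Choose $a_0$ so small that, for $|b|\le a_0$, there are exactly two real zeros $\xi^\pm$, close to these and uniformly nondegenerate.

Split the reciprocal symbol by a smooth partition of unity that separates the two zeros. This gives a fundamental solution $\sum_\pm e^{i\xi^\pm\cdot x}\gamma_\pm(x)$. A first difference of $\gamma_\pm$ has a symbol whose derivatives of order $j$ are $O(|\xi|^{-j})$, uniformly in $b$. Integrating by parts on dyadic annuli bounds this difference by

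$$C\sum_{l\ge0}2^{-2l}(1+2^{-l}|x|)^{-3}\le C|x|^{-2}.$$

Let $\chi$ be a cutoff supported inside $Q_T$, equal to one on $Q_{T/2}$, with Lipschitz constant $C/T$. Then $\mathcal L_b(\chi\widetilde F)$ is $O(1/T)$, and it is supported on $O(T^2)$ points at distance at least $T/3$ from the origin. Convolving with the fundamental solution gives

$$\widetilde F=e^{i\xi^+\cdot x}h_++e^{i\xi^-\cdot x}h_-\quad\text{on }Q_{2m},$$

where the first differences of $h_\pm$ are $O(1/T)$. Hence $h_\pm$ vary by $O(1/K)$ on $Q_{2m}$.

At a point $z\in\Gamma\cap Q_m$, the bounds on $u$ and $\mathcal T_mu$ give $|Du(z)|\le Cm^{-1}e^{b\cdot z}$. Thus $\widetilde F=o(1)$ at $z+e_1/2$ and at $z+e_2/2$. Between these two points the two characters change by factors close to $1$ and $-1$. It follows that $h_\pm=o(1)$, and so $\widetilde F=o(1)$ uniformly on $Q_{2m}$.

Now sum $Du$ along $m$ steps of a coordinate ray on which $b\cdot x$ decreases by at least $|b|/2$ per step. We obtain

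$$|u(0)|\le e^{-m|b|/2}+o(1)\sum_{j\ge0}|b|e^{-j|b|/2}\to0,$$

a contradiction. ∎

### A.3 Gaussian weights

We now prove Proposition 4.1.

**1. Normalization.** Put $\mathcal M=\max_{Q_R}|\mathcal N\Lambda_mu|$. Subtracting an affine function changes no term of the proposition. We may thus assume that the first channel of $\Lambda_mu$ vanishes at $0,e_1,e_2$. Summing second differences gives

$$|\mathcal T_mu(mz)|\le C(1+|z|)^2\mathcal M\qquad(z\in Q_{R/2}). \tag{8}$$

Next, write $u$ as its affine Newton polynomial at $0$ plus a remainder. The normalization bounds the affine part in terms of the remainder. Together with (2), applied to $D^2u$, this gives

$$\max_{Q_{Rm/4}}|u|\le CR^2m^2\max_{Q_{Rm/4}}|D^2u|\le CR^2m\|D^2u\|_{\ell^2(Q_{Rm})}. \tag{9}$$

**2. The weight.** Let $\kappa\ge\max(2K,20)$. Define $h$ on $[0,\infty)$ by $h(0)=0$ and $h'(t)=\min(2t/\kappa^2,a_0m)$. Then

$$h(t)\ge\min(t^2/\kappa^2,\ a_0mt/2).$$

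Set $\phi(x)=h(|x|/m)$. Its gradient has length at most $a_0$ and Lipschitz constant $2/(\kappa m)^2$. So, with $b=\nabla\phi(x_0)$,

$$e^{-\phi(x_0)-b\cdot(x-x_0)}\le2e^{-\phi(x)}\qquad(x\in x_0+Q_{Km}).$$

Let $x_0$ maximize $e^{-\phi}|u|$ on $Q_{Rm/4}$, and take $R\ge8K$. If $x_0\in Q_{Rm/8}$, apply Lemma A.2 and absorb its last term. By (8), the maximum is then at most

$$C\mathcal M\sup_{t\ge0}(1+t)^2e^{-h(t)}\le C\kappa^2\mathcal M.$$

Otherwise $\phi(x_0)\ge h(R/8)$. Since $\phi\le2$ on $Q_{\kappa m}$, in both cases we have, for $R\ge4\kappa$,

$$\max_{Q_{\kappa m}}|u|\le C\kappa^2\mathcal M+Ce^{-h(R/8)}\max_{Q_{Rm/4}}|u|, \tag{10}$$

with $C$ independent of $\kappa$.

**3. The remainder.** Take $c_1$ small and $R$ large, both depending on $\kappa$. If $m\le c_1R$, Lemma A.1 and (8) bound the last maximum in (10) by $CR^2e^{Cm^2}\mathcal M$. In this range $h(R/8)\ge Cm^2+2\log R$, so the last term of (10) is at most $C\mathcal M$.

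If $m>c_1R$, then $h(R/8)\ge cR^2$. By (9), after decreasing $c$, the last term is at most $e^{-cR^2}m\|D^2u\|_{\ell^2(Q_{Rm})}$.

Finally, (2) gives $m^3\max_{Q_{5m}}|D^3u|\le C\kappa^{-3}\max_{Q_{\kappa m}}|u|$. The resulting coefficient of $\mathcal M$ is $C/\kappa$, which is at most $\delta$ for large $\kappa$. ∎

## B Proof of Proposition 4.2

We construct the operators on $\mathbb Z^2$. They have finite periodic stencils, so their identities and norm bounds pass to the torus. We use the discrete Poincaré inequality in the following form.

**(P)** A functional of $\ell^2$ norm $\alpha$, supported in a box of side $Cm$ and annihilating affine functions, is bounded by $C\alpha m^2$ times the $\ell^2$ norm of $D^2u$ on that box.

**1. A contractive prolongation.** Let $I_2$ be bilinear interpolation. Let $I_4$ be the tensor product of the four-point rule with midpoint weights $(-1,9,9,-1)/16$ (Deslauriers and Dubuc, 1989). In one dimension, $\|D^jIw\|^2\le\gamma_j\|D^jw\|^2$ with

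$$(\gamma_0,\gamma_1,\gamma_2)=(2,\tfrac12,\tfrac14)\ \text{ for }I_2,\qquad (2,\tfrac{81}{128},\tfrac{81}{256})\ \text{ for }I_4.$$

Indeed, the symbols are $2p(s)$ with $s=\cos^2(\theta/2)$, where $p(s)=s$ and $p(s)=s^2(3-2s)$, respectively. By Plancherel one can take

$$\gamma_j=2\cdot4^{-j}\sup_{0<s<1}\big[p(s)^2s^{-j}+p(1-s)^2(1-s)^{-j}\big].$$

The stated bounds follow from $p(s)+p(1-s)=1$ and $s(3-2s)\le9/8$. In two dimensions we conclude that

$$\|DI_2w\|\le\|Dw\|,\qquad \|AI_2w\|\le2^{-1/2}\|Aw\|,\qquad \|AI_4w\|\le0.8\|Aw\|. \tag{11}$$

On level $m$ put $\nabla_j=\frac12(D_j-D_j^T)-\frac1{2m}D_j^TD_j$. For a quadratic polynomial $u$ on the finest grid, this maps the samples of $u$ to those of $mD_ju$. Define

$$P_m^0v=(w+\eta_m\nabla_1w,\ \nabla_2w),\qquad w=(1-2\eta\nabla_1+4\eta^2\nabla_1^2)I_4v_1.$$

Since $\nabla_1^3$ annihilates quadratics, $P_m^0$ maps the samples of $\mathcal T_{2m}u$ to those of $\mathcal T_mu$ for every quadratic $u$.

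Let $|v|_*=\|Av_1\|+\eta\|v_2-D_2v_1\|$. The operators $\nabla_2-D_2$ and $D_2\nabla_1$ are bounded combinations of shifted second differences. Hence (11) gives $|P_m^0v|_*\le0.8(1+C\eta)|v|_*$ with an absolute $C$. Fix $N_0$ so that this factor is at most $0.85$. The seminorms $|v|_*$ and $\|\mathcal Nv\|$ are equivalent.

**2. Correction by duality.** Let $\lambda(u)$ be one component of $(\Lambda_m-P_m^0\Lambda_{2m})u$ at a site in $\{0,1\}^2$. If $u$ is harmonic on $Q_{2Rm}$, the mollifiers can be dropped. Subtracting a quadratic Newton polynomial then gives $|\lambda(u)|\le Cm^3\max_{Q_{10m}}|D^3u|$. By Proposition 4.1 at spacing $2m$,

$$|\lambda(u)|\le C\delta\max_{Q_R}|\mathcal N\Lambda_{2m}u|+C\varepsilon m\|D^2u\|_{\ell^2(Q_{2Rm})}.$$

By Hahn–Banach, for these $u$ we have

$$\lambda(u)=\langle\zeta,\mathcal N\Lambda_{2m}u\rangle+\langle\zeta',D^2u\rangle,\qquad \|\zeta\|_1\le C\delta,\quad\|\zeta'\|\le C\varepsilon m,$$

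with supports in the indicated boxes. For general $u$, the two sides differ by a fixed linear combination of the values $Au(x)$, $x\in Q_{2Rm}$. Translating these eight identities gives

$$\Lambda_m-P_m\Lambda_{2m}=TA+ED^2,\qquad P_m=P_m^0+Z\mathcal N. \tag{12}$$

All rows have radius $O(R)$ in units of level $m$. Young's inequality gives $\|Z\|\le C\delta$. At most $CR^2$ rows of $E$ overlap at any point, so $\|E\|\le CR\varepsilon m$. Fix $\delta$ so small that

$$|P_mv|_*\le0.9|v|_*. \tag{13}$$

Clearly $\|P_m\|\le C$ and $P_m\mathbf e=\mathbf e$.

By (P), both $(\Lambda_m-P_m^0\Lambda_{2m})u$ and $\mathcal N\Lambda_{2m}u$ have norm at most $Cm\|Au\|$. So (12) gives $\|TAu\|\le Cm\|Au\|$. The range of $A$ is dense in $\ell^2(\mathbb Z^2)$, hence $\|T\|\le Cm$.

**3. Proof of (i).** Write $\Lambda=\Lambda_m$ and $\Lambda'=P_m\Lambda_{2m}$, and define

$$S_m=T\Lambda^T+\Lambda'T^T.$$

This operator has norm at most $C$, radius $O(R)$ and period two. On the torus,

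$$K_m-P_mK_{2m}P_m^T=(\Lambda-\Lambda')G\Lambda^T+\Lambda'G(\Lambda-\Lambda')^T.$$

For $f,g\perp\mathbf e$, the functions $\Lambda^Tf$ and $\Lambda'^Tg$ have mean zero, so $AG$ fixes them. By (12),

$$\langle g,(K_m-S_m-P_mK_{2m}P_m^T)f\rangle=\langle g,ED^2G\Lambda^Tf\rangle+\langle ED^2G\Lambda'^Tg,f\rangle.$$

Since $\|D^2G\|\le1$, the modulus is at most $CR\varepsilon\|f\|\|g\|$. This proves (i), including the exact case.

**4. Proof of (ii).** Define $w^m=v^m+P_mw^{2m}$, starting from zero beyond the coarsest level. By (13) and Young's inequality,

$$\sum_m|w^m|_*^2\le C\sum_m\|v^m\|^2.$$

Put $V_mv=(1-\eta_mD_1)v_1$. The operator $V_mP_m^0-I_2V_{2m}$ acts only on the first channel, has bounded radius and coefficients, and annihilates affine functions. By (P),

$$V_mw^m=I_2V_{2m}w^{2m}+z^m,\qquad \|z^m\|\le C(\|v^m\|+|w^{2m}|_*).$$

As $\eta_1=0$, it follows that

$$\sum_m\mathcal P_mv^m=V_1w^1=\sum_jI_2^jz^{2^j},\qquad \sum_m\|z^m\|^2\le C\sum_m\|v^m\|^2.$$

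It remains to prove the standard multilevel bound associated with the preconditioner of Bramble, Pasciak and Xu (1990). The convolution $A_j=(I_2^j)^TAI_2^j$ satisfies $0\le A_j\le A$ by (11). Convolutions commute, so $\|A_jw\|\le\|Aw\|$. For $l\ge j$ we get

$$|\langle AI_2^lz,I_2^jz'\rangle|\le\|AI_2^{l-j}z\|\|z'\|\le8\cdot2^{-(l-j)/2}\|z\|\|z'\|.$$

Summing over $j$ and $l$ proves (ii). ∎

## C Proof of Theorem 3.1(c)

We use the Borsuk–Ulam argument for nonlinear widths (DeVore, Howard and Micchelli, 1989).

**1. A bottleneck.** For dyadic $m\ge2$, the output of a cycle with input $h$ can be written as

$$Sh+S's. \tag{14}$$

Here $s$ is the correction returned by the grid of spacing $m$, taken to be zero if that grid is absent. The operator $S$ is the cycle with this correction suppressed, and $S'$ is linear. Adding the radii of the convolutions on the finer grids shows that $S$ has radius at most $8\nu rm$.

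Choose the largest dyadic $m$ with $8(L+1)\nu rm\le d/16$. It is at least $2$ under our assumption on $d$. The corrections of all $L+1$ cycles form a continuous map $f\mapsto\mathbf s(f)\in\mathbb R^N$, where

$$N=(L+1)n(d/m)^2\le Cnr^2.$$

All other operations of the network are pointwise. Therefore, among inputs that vanish on $Q_{d/8}$, the restriction of $\mathcal G(f)$ to $Q_{d/16}$ depends only on $\mathbf s(f)$.

**2. Test functions.** The operator $A$ lowers the total degree of a polynomial by at least two. So the discrete harmonic polynomials $p$ of degree at most $N$ with $p(0)=0$ form a space of dimension at least $2N$. Let $\chi$ equal one on $Q_{d/4}$ and zero outside $Q_{d/3}$, with $|D\chi|\le C/d$. Then $\chi p$ is a function on the torus, and $A(\chi p)=0$ on $Q_{d/8}$.

Since $d\ge Cnr^2$, we may assume that $t=\lfloor d/(32(N+1))\rfloor\ge1$. The $t^2$ grids $z+t\{0,\dots,N\}^2$, with $z\in\{0,\dots,t-1\}^2$, are disjoint subsets of $Q_{d/32}$. In each variable, Lagrange interpolation on such a grid has Lebesgue constant at most $(2d/t)^N/N!\le C^N$ on $[-d/2,d/2]$. Apply this to $Dp$ on each grid and sum the squares. This gives

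$$t\max_{Q_{d/2}}|Dp|\le C^N\|Dp\|_{\ell^2(Q_{d/32})}.$$

In particular $p\mapsto\|\chi p\|_A$ is a norm, and

$$\|\chi p\|_A\le Cd\max_{Q_{d/2}}|Dp|\le C^N\|Dp\|_{\ell^2(Q_{d/32})}. \tag{15}$$

**3. Antipodal inputs.** By Borsuk–Ulam, some $p$ with $\|\chi p\|_A=1$ has $\mathbf s(A\chi p)=\mathbf s(-A\chi p)$. The two outputs agree on $Q_{d/16}$, where the two targets are $p$ and $-p$. One of the two errors is therefore at least $\|Dp\|_{\ell^2(Q_{d/32})}$. By (15), $\rho(\mathcal G)\ge C^{-N}\ge e^{-Cnr^2}$. ∎

## D Proof of Theorem 3.2

Let $q\in\{2,3\}$ be the dimension and $\rho=\rho(\mathcal W_{Mg})$. Constants may depend on $n$ and $\nu$.

**1. Aliased harmonic functions.** For $q=2$ take $m=\mu=2$ and the harmonic functions

$$(\pm i)^{x_1}(2+\sqrt3)^{x_2}.$$

For $q=3$ take a dyadic $m=\mu>n/8$ and the harmonic functions

$$\omega^{x_1}(-\omega)^{x_2}(3+2\sqrt2)^{x_3},\qquad \omega^m=1.$$

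These are Fourier modes of a three-dimensional example of Buhovsky et al. (2022). In both cases we have $\mu$ independent harmonic functions of the form $e^{i\theta_*\cdot x}v(x)$, with one $\theta_*\in\mathbb C^q$ and $v$ of period $m$. In both cases $n<2^q\mu$.

**2. A nonvanishing minor.** Apply (14) at spacing $2m$. The operator $S$ has period $m$ and radius at most $Cr$, and

$$\operatorname{rank}(\mathcal W_{Mg}-S)\le n(d/2m)^q.$$

The same weights define $F=I-SA$ on $\mathbb Z^q$. Let $F(\theta)$ be the matrix of $e^{-i\theta\cdot x}Fe^{i\theta\cdot x}$ on functions of period $m$. Its entries are trigonometric polynomials of degree at most $Cr$, bounded by $(Hr)^C$ for real $\theta$.

By Step 1, $F(\theta_*)$ is the identity on a subspace of dimension $\mu$. Its $\mu$-th exterior power thus has the eigenvalue $1$. Hence some $\mu\times\mu$ minor $p$ satisfies $|p(\theta_*)|\ge c$.

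**3. Counting singular values.** On the torus modulo constants, with the energy norm, at most $n(d/2m)^q$ singular values of $F$ exceed $\rho$. The Fourier transform splits $F$ into $(d/m)^q$ blocks $F(\theta)$, indexed by $\theta\in\frac{2\pi}d\mathbb Z^q$ modulo $\frac{2\pi}m\mathbb Z^q$. The fraction of blocks with at least $\mu$ singular values above $\rho$ is therefore at most $n/(2^q\mu)<1$.

Discard a sufficiently small fixed neighborhood of $\frac{2\pi}m\mathbb Z^q$. On the remaining blocks the energy norm and the Euclidean norm are uniformly equivalent. Blocks with equivalent indices are unitarily equivalent, and a $\mu\times\mu$ minor is bounded by the product of the $\mu$ largest singular values. Thus

$$|p(\theta)|\le(Hr)^C\rho \tag{16}$$

on a fixed fraction $\gamma>0$ of the grid $\frac{2\pi}d\{0,\dots,d-1\}^q$.

**4. Extrapolation.** Let a polynomial of degree $N\le c\gamma d$ in one variable be bounded by one at $\gamma d$ of the $d$-th roots of unity. Going through these in cyclic order, select $N+1$ nodes whose consecutive angular gaps are at least $c\gamma/N$. The denominators in Lagrange's formula are then at least $(c\gamma)^N$. So the polynomial is bounded by $(C/\gamma)^N$ on any fixed disc.

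In $q$ variables, a set of density $\gamma$ has density at least $\gamma/2$ on a fraction at least $\gamma/2$ of the lines parallel to a given axis. We can therefore apply the one-variable bound to each coordinate in turn. Since $p$ has degree $O(r)$ and $d\ge Cr$, (16) gives

$$c\le|p(\theta_*)|\le e^{Cr}(Hr)^C\rho.$$

This proves the theorem. ∎
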